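# Convergence directions of a single run of the randomized Gauss–Seidel method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li computed the expectation of each singular component of the error of the randomized Gauss–Seidel method, and inferred that the error ends up along the smallest singular vector. Expectations do not determine the direction of an actual run, and we study that direction directly. For ill-conditioned matrices we find, almost surely and to leading order, the time-averaged second moments of all components relative to the last one. These ratios do not decay: they settle at a level given by an explicit matrix equation. We also bound how quickly alignment sets in and how long it lasts. For incoherent matrices, a ratio above $\sqrt2$ between the two smallest singular values forces a positive overlap with the smallest singular vector, and this constant is optimal. The results also hold for the randomized Kaczmarz method.

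## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $r$, singular values $\sigma_\ell$, and left and right singular vectors $u_\ell$ and $v_\ell$. For $b\in\mathbb R^m$, consider the least squares problem
$$\min_{x\in\mathbb R^n}\|b-Ax\|^2,$$
whose minimum norm solution is $x_\star=A^\dagger b$.

The randomized Gauss–Seidel (RGS) method minimizes over one random coordinate at a time. Leventhal and Lewis [10] established its linear convergence. Ma, Needell and Ramdas [11] analyzed it alongside the randomized Kaczmarz (RK) method [16]. For RK, an exact formula for the mean squared error [1] and the optimal last-iterate residual rate [7] are also known.

Less is known about the direction of the error. After the work of Jiao, Jin and Lu [9] on preasymptotic convergence, Steinerberger [15] computed the expected singular components for RK. Zhang and Li [18] proved that the RGS error $e_k=Ax_k-Ax_\star$ satisfies
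$$\mathbb E\langle e_k,u_\ell\rangle=\Big(1-\frac{\sigma_\ell^2}{\|A\|_F^2}\Big)^k\langle e_0,u_\ell\rangle. \tag{1}$$
Later componentwise analyses cover momentum [2], other step sizes [5] and noisy systems [4]. These results concern moments of the unnormalized error, so they do not describe $e_k/\|e_k\|$ on a given run. Results on the direction itself are available for nearly orthogonal data with specially chosen step sizes [17], and for invertible small perturbations of a fixed matrix [6].

Here we strengthen the conclusion drawn from (1) to quantitative statements about individual runs of the unmodified method. All constants are independent of the dimensions.

* Theorem 2, the main result, determines the almost sure profile of the error over all singular vectors when $A$ is ill-conditioned. For instance, if all columns make the same angle with the line through $u_r$, then for every $\ell<r$
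$$\text{time average of }\ \frac{\langle e_k,u_\ell\rangle^2}{\langle e_k,u_r\rangle^2}\ \approx\ \frac{\sigma_r^2}{\|A\|_F^2}\cdot\frac{\sigma_\ell^2}{\sigma_\ell^2-\sigma_r^2}, \tag{2}$$
once an exponentially small fraction of the iterations is omitted. Formula (1) would suggest geometric decay instead.
* Theorem 3 gives bounds at each fixed iteration, over an exponentially long horizon.
* Theorem 4 bounds the average angle without assuming ill-conditioning. It yields the sharp threshold $\sigma_{r-1}=\sqrt2\,\sigma_r$.

Unlike (1), these theorems have hypotheses, and we show that alignment can fail without them. We do not treat the extended Gauss–Seidel method.

The proofs use the drift method for Markov chains [12]. An exponential moment of the overlap was used for Oja's algorithm in [3]. The order-preserving operators in Lemma 1 follow the analysis of stationary covariances of stochastic gradient descent, as in [8].

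Section 2 studies one projection step. Sections 3 and 4 treat RGS and RK, and Section 5 gives the extremal examples.

## 2. Notations and preliminaries

We assume that the columns $A_{(j)}$ are nonzero, that $r\ge2$, and that $\sigma_1\ge\dots\ge\sigma_{r-1}>\sigma_r$. The Loewner order is written $\preceq$. The constants $C$ and those in $O(\cdot)$ are absolute, and $c_0>0$ is a sufficiently small absolute constant.

Identify $\operatorname{span}(u_1,\dots,u_{r-1})$ with $\mathbb R^{r-1}$, and put
$$\mu=\frac{\sigma_r^2}{\|A\|_F^2},\qquad g=1-\frac{\sigma_r^2}{\sigma_{r-1}^2},\qquad M=\frac{\operatorname{diag}(\sigma_1^2,\dots,\sigma_{r-1}^2)}{\|A\|_F^2},$$
$$N=\mu(M-\mu I)^{-1},\qquad \Omega=I+N=\operatorname{diag}\Big(\frac{\sigma_\ell^2}{\sigma_\ell^2-\sigma_r^2}\Big).$$
These diagonal matrices satisfy
$$\mu I\preceq N\preceq\Omega\preceq g^{-1}I,\qquad MN=\mu\Omega,\qquad M=(M-\mu I)\Omega\succeq g\mu\Omega .$$

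Write $a_j=A_{(j)}/\|A_{(j)}\|=s_ju_r+q_j$ with $q_j\in\mathbb R^{r-1}$. Let $\mathsf E$ denote the average over one index $j$ drawn with probability $\|A_{(j)}\|^2/\|A\|_F^2$. We often omit this index. Since $\mathsf E[aa^T]=AA^T/\|A\|_F^2$,
$$\mathsf E[s^2]=\mu,\qquad \mathsf E[sq]=0,\qquad \mathsf E[qq^T]=M .$$

Our estimates use the parameters
$$\eta=\max_j|s_j|,\qquad \chi_j=q_j^TNq_j,\qquad \chi=\max_j\chi_j,$$
$$\nu=\sigma_r^2\max_j\|A^\dagger a_j\|^2=\max_j\,(s_j^2+\mu q_j^TM^{-1}q_j),\qquad \varepsilon=\frac{\sqrt\nu}{g},$$
$$\tau^2=\mu^{-1}\min\{\mathsf E[s^2\langle a,h\rangle^2]:\ h\in\mathcal R(A),\ \|h\|=1\}.$$
Since $A^\dagger A$ is an orthogonal projector and $N=\mu M^{-1}\Omega$, we have
$$\mu\le\eta^2\le\nu\le\frac{\sigma_r^2}{\min_j\|A_{(j)}\|^2},\qquad \chi\le\frac\nu g\le\varepsilon^2 .$$
Also $\min_j|s_j|\le\tau\le1$. Thus $\varepsilon$ is small whenever $\sigma_r$ is small compared with $g$ times the column norms. Moreover, $\tau>0$ exactly when the columns not orthogonal to $u_r$ span $\mathcal R(A)$.

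Put $S=\mathsf E[s^2qq^T]$. On symmetric matrices define
$$\mathcal M(X)=MX+XM-2\mu X,\qquad \Phi(X)=\mathsf E[(q^TXq)\,qq^T],$$
$$\mathcal L=\mathcal M-\Phi,\qquad \mathcal L_1=\mathcal M-\tfrac43\Phi-\tfrac{g\mu}{10}\,\mathrm{Id}.$$
All four operators are self-adjoint for the trace inner product.

**Lemma 1.** *Let $\chi\le1/20$ and $\lambda=1-\frac{\sigma_{r-1}^2-\sigma_r^2}{2\|A\|_F^2}$. For $\mathcal K\in\{\mathcal L,\mathcal L_1\}$, the operator $\mathcal K$ is invertible, both $\mathrm{Id}-\mathcal K$ and $\mathcal K^{-1}$ preserve order, and*
$$(\mathrm{Id}-\mathcal K)\Omega\preceq\lambda\Omega,\qquad \mathcal K^{-1}M\preceq2\Omega .$$
*The matrix $Z_\star=\mathcal L^{-1}S$ satisfies*
$$\min_j\frac{s_j^2}{1+s_j^2-\chi_j}\,\Omega\ \preceq\ Z_\star\ \preceq\ \max_j\frac{s_j^2}{1+s_j^2-\chi_j}\,\Omega. \tag{3}$$

**Proof.** The map $(\mathrm{Id}-\mathcal L)X=\mathsf E[(I-qq^T)X(I-qq^T)]+2\mu X$ preserves order. So does $\Phi$, and hence so does $\mathrm{Id}-\mathcal L_1$.

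We have $\mathcal M(\Omega)=2M$ and $q_j^T\Omega q_j=1-s_j^2+\chi_j$. Therefore
$$\mathcal L\Omega=\mathsf E[(1+s_j^2-\chi_j)q_jq_j^T]\succeq\mathcal L_1\Omega\succeq\big(2-\tfrac43(1+\chi)-\tfrac1{10}\big)M\succeq\tfrac12M\succeq(1-\lambda)\Omega .$$
It follows that $\sum_k(\mathrm{Id}-\mathcal K)^k$ converges to an order-preserving inverse, with the stated bounds. Comparing $S$ with $\mathcal L\Omega$ term by term gives (3). ∎

Now take $e=\xi u_r+f\in\mathcal R(A)$ with $f\in\mathbb R^{r-1}$. Let $\theta\in[0,\pi/2]$ be its angle with the line through $u_r$. One projection step maps $e$ to $e'=e-da$, where $d=\langle a,e\rangle$. Thus
$$\xi'=\xi-sd,\qquad f'=f-dq,\qquad \|e'\|^2=\|e\|^2-d^2,$$
and
$$\mathsf E[sd]=\mu\xi,\qquad \mathsf E[dq]=Mf,\qquad D:=\mathsf E[d^2]=\mu\xi^2+f^TMf,\qquad d^2\le\nu D/\mu. \tag{4}$$
The last bound is the Cauchy–Schwarz inequality. For a function $H$, we write $\mathcal DH(e)=\mathsf E H(e')-H(e)$.

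For $K\ge1$ with $K\chi\le1$, let $\phi_K(e)=\|e\|^2+Kf^TNf$. Then $\|e\|^2\le\phi_K(e)\le K\|e\|^2/g$. If $\phi_K(e)=1$ and $w=Kq^TNf$, then
$$\phi_K(e')=1-2dw-(1-K\chi_j)d^2,\qquad \mathsf E[dw]=\mu\big(1-\xi^2+(K-1)\|f\|^2\big). \tag{5}$$
Cauchy–Schwarz gives $w^2\le K\chi(1-d^2)$. In particular $|d|,|w|\le1$ and $\phi_K(e')\le2$.

For $e\ne0$ define
$$\rho(e)=\xi^2/\phi_1(e)\in[g\cos^2\theta,\ \cos^2\theta],\qquad \mathcal G_L=\{e\neq0:\rho(e)\ge1/L\}.$$
The next lemma shows that the error is repelled from $u_r^\perp$.

**Lemma 2.** *Let $\varepsilon\le2^{-9}$ and $t=2^{-12}/\nu$. Put $\psi=\exp(-t\rho)$, with $\psi(0)=0$.*

*(a) If $\rho(e)\ge100\nu$, then $e'\ne0$ and $\rho(e')\ge\rho(e)/2$.*

*(b) If $100\nu\le\rho_1\le g/32$, then every $e\in\mathcal R(A)$ satisfies*
$$\mathsf E\psi(e')\le(1-\mu\tau^2)\psi(e)+\exp(-t\rho_1/2).$$

**Proof.** The case $e=0$ is trivial. Normalize $\phi_1(e)=1$, so that $\rho=\xi^2$, $\|e\|^2\ge g$, $D\ge g\mu$ and $|w|\le1/20$. In (a) we have $|\xi'|\ge0.9|\xi|$ and $\phi_1(e')\le1.1$, which proves the claim.

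Part (a) gives (b) when $\rho\ge\rho_1$. It remains to prove $\mathsf E\psi(e')\le(1-\mu\tau^2)\psi(e)$ when $\rho\le g/32$.

Put $z=2dw+d^2/2$. Then $\phi_1(e')\le1-z$ and $|z|\le0.6|d|$. If $e'\neq0$, then
$$\rho(e')\ge\frac{(\xi-sd)^2}{1-z}=\rho+\rho z-2\xi sd+\frac{(sd-\xi z)^2}{1-z}.$$
The last term is at least $s^2d^2/4-\rho z^2/2$. Hence $\psi(e')\le\psi(e)\exp(-tX)$, where
$$X=X_1+X_2,\qquad X_1=2\rho dw-2\xi sd,\qquad X_2=\tfrac14(\rho+s^2)d^2 .$$
This bound also holds if $e'=0$.

Let $R=\rho w^2+s^2$. Since $w^2\le\nu/g$ and $\mathsf E[w^2]=\mu f^TN\Omega f\le\mu/g$,
$$X_1^2\le32RX_2,\qquad R\le2\nu,\qquad \mathsf ER\le2\mu .$$
By (4) and (5),
$$\mathsf EX_2\ge\tfrac14g\mu(\rho+\tau^2),\qquad \mathsf EX_1=-2\mu\rho^2\ge-\tfrac14\mathsf EX_2 .$$

*Case 1: $tX_2\le1/4$ for every $j$.* We have $t^2X_1^2\le tX_2/64$. Thus $|tX|\le1$ and $t^2X^2\le\frac58tX_2$. Using $\exp(-x)\le1-x+x^2$ for $|x|\le1$, and $tg\ge64$, we get
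$$\mathsf E\exp(-tX)\le1-\tfrac18t\,\mathsf EX_2\le1-\mu\tau^2 .$$

*Case 2: $tX_2>1/4$ for some $j$.* Let $d_{\max}=\max_j|d_j|$. Since $ts^2d^2\le2^{-12}$, we have $t\rho d_{\max}^2\ge1/2$. From $|X_1|\le X_2/2+16R$ we obtain
$$tX\ge\frac{d^2}{16d_{\max}^2}-16tR .$$
For $x_1,x_2\in[0,1]$ we have $\exp(-x_1+x_2)\le1-x_1/2+2x_2$. Together with $D/d_{\max}^2\ge\mu/\nu$, this gives
$$\mathsf E\exp(-tX)\le1-\frac{\mu}{32\nu}+64t\mu=1-\frac{\mu}{64\nu}\le1-\mu\tau^2.\qquad∎$$

Next fix $L\ge1/g$, and put $\kappa=\sqrt{\nu L/g}\ge\varepsilon$ and $\beta=\nu/\kappa=g\kappa/L$. On $\mathcal G_{2L}$ define
$$y=\frac f\xi,\qquad Y_\pm=\frac{ff^T}{\xi^2\mp\beta\|e\|^2},\qquad Q=\mathsf E[(s+q^Ty)^2qq^T],$$
and set these functions to zero elsewhere. For small $\kappa$, both $y$ and $Y_\pm$ have norm at most $CL$, and
$$Y_-\preceq yy^T\preceq Y_+,\qquad Y_\pm=(1+O(\kappa))\,yy^T .$$
The term $\beta\|e\|^2$ is included to give the second-order error below a definite sign.

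**Lemma 3.** *If $\kappa$ is below a sufficiently small absolute constant, then on $\mathcal G_L$*
$$\pm\{\mathcal DY_\pm+\mathcal M(Y_\pm)-Q\}\preceq C\kappa\,(Q+g\mu Y_\pm), \tag{6}$$
$$\mathcal DY_+\preceq-\mathcal L_1Y_++6S. \tag{7}$$

**Proof.** By Lemma 2(a), $e'\in\mathcal G_{2L}$. Normalize $\xi=1$, so that $d^2\le\|e\|^2\le L$. The denominators before and after the step are
$$p=1\mp\beta\|e\|^2=1+O(g\kappa),\qquad p'=p-2sd+s^2d^2\pm\beta d^2 .$$
Here $|sd|\le\kappa$, $\beta d^2\le\kappa$ and $s^2d^2\le\kappa\beta d^2$. Consequently
$$p/p'=1+z_1\mp z_2,\qquad z_1=2sd/p,\qquad z_2=(1+O(\kappa))\beta d^2,$$
with $|z_1|\le C\kappa$ and $z_1^2\le C\kappa z_2$.

For $h\in\mathbb R^{r-1}$, put $F=h^Ty$ and $B=d\,h^Tq$. Then
$$p\,h^TY_\pm(e')h=(1+z_1)F^2-2FB+(1-z_1)B^2+\big[-2z_1B(F-B)\mp z_2(F-B)^2\big].$$
Completing the square shows that $\pm[\,\cdots]\le C\kappa B^2$. Divide by $p$ and use
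$$\mathsf Ez_1=2\mu+O(g\kappa\mu),\qquad \mathsf EB=h^TMy,\qquad \mathsf E[B^2]=h^TQh .$$
This proves (6).

Finally, $(s+q^Ty)^2\le5s^2+\frac54(q^Ty)^2$, so $Q\preceq5S+\frac54\Phi(Y_+)$. Inserting this in (6) gives (7). ∎

## 3. Convergence directions of the RGS method

We begin with the method and the result to be improved.

**Algorithm 1** (RGS [10, 11]). Given $A$, $b$ and $x_0\in\mathbb R^n$, for $k=1,2,\dots$:

1. Draw $j$, independently of the past, with probability $\|A_{(j)}\|^2/\|A\|_F^2$.
2. Obtain $x_k$ by subtracting $A_{(j)}^T(Ax_{k-1}-b)/\|A_{(j)}\|^2$ from the $j$th entry of $x_{k-1}$.

**Theorem 1** (Zhang and Li [18]). *For all $b$, $x_0$, $k$ and $\ell$, the error $e_k=Ax_k-Ax_\star$ satisfies (1).*

Because $A^T(b-Ax_\star)=0$, the passage from $e_{k-1}$ to $e_k$ is the step $e\mapsto e'$ of Section 2. Let $\theta_k$ be the angle of $e_k$, and let $y_k$ have the entries $\langle e_k,u_\ell\rangle/\langle e_k,u_r\rangle$, $\ell<r$. Thus $\|y_k\|=\tan\theta_k$.

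A run *terminates* if some $e_k$ is zero. Each $e_k$ with $k\ge1$ is orthogonal to the column just used. So no run terminates if no two columns are orthogonal and $e_0$ is not a multiple of a column.

**Remark 1.** Theorem 1 does not imply alignment, even for full column rank. Let $B_2\in\mathbb R^{2\times2}$ have unit columns at angle $\pi/3$, and take $A=\operatorname{diag}(B_2,1/10)$. The first selection of the last column removes the $u_r$-component forever, while a generic error in the first block never vanishes.

Moreover, for every $A$, the direction of a nonterminating run almost surely has no limit. Each column is used infinitely often, so a limit would be orthogonal to all columns. We therefore study time averages.

For bounded $H$, the terms $H(e_{k+1})-H(e_k)-\mathcal DH(e_k)$ are bounded martingale differences. Hence, almost surely,
$$\frac1T\sum_{k<T}\mathcal DH(e_k)\to0. \tag{8}$$
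Each proof below involves finitely many bounded functions. To study a limit point, we pass to a subsequence of $T$ along which all their averages converge, and we denote the limits by a bar.

Call $k$ *regular* if $e_k\in\mathcal G_{128/g}$. Every $k$ with $\cos^2\theta_k\ge1/128$ is regular. We can now state the main result.

**Theorem 2.** *Suppose that $\tau>0$ and*
$$\varepsilon^2\log\frac1{\mu\tau}\le c_0. \tag{9}$$
*For every $b$ and $x_0$, almost surely the run either terminates or has the following properties.*

*(i) The irregular indices have upper density at most $\exp(-2^{-20}\varepsilon^{-2})$.*

*(ii) Every limit point $Z$ of $\ T^{-1}\sum_{k<T,\ k\text{ regular}}y_ky_k^T$ satisfies*
$$-C\varepsilon\eta^2\Omega\preceq Z-Z_\star\preceq C\varepsilon\eta^2\Omega,$$
*where $Z_\star$ is the unique symmetric solution of*
$$MZ_\star+Z_\star M-2\mu Z_\star=\mathsf E[(s^2+q^TZ_\star q)\,qq^T].$$

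*(iii) Every such $Z$ also satisfies*
$$(1-C\varepsilon)\min_j\chi_j\le\operatorname{tr}Z\le(1+C\varepsilon)\chi,\qquad \sum_{\ell<r}\sigma_\ell^2Z_{\ell\ell}=(1+O(\varepsilon))\,\sigma_r^2 .$$

**Proof.** Since $\mu\tau\le1/2$, condition (9) makes $\varepsilon$ small. Take $\rho_1=g/32$ and $L=128/g$, so that $\kappa=\sqrt{128}\,\varepsilon$ and Lemmas 1–3 apply. Let $\mathbf 1$ be the indicator of $\mathcal G_L$, and put $\delta=1-\overline{\mathbf 1}$.

*Step 1: irregular indices.* Lemma 2(b) and (8) give $\mu\tau^2\,\overline\psi\le\exp(-t\rho_1/2)$. At a nonzero vector outside $\mathcal G_L$ we have $\psi\ge\exp(-t\rho_1/4)$. Since $t\rho_1/4\ge2^{-19}\varepsilon^{-2}$, condition (9) yields
$$\delta\le\frac{\exp(-2^{-19}\varepsilon^{-2})}{\mu\tau^2}\le\exp(-2^{-20}\varepsilon^{-2})\le\mu^{10}.$$
This proves (i).

We will absorb the resulting errors using $r\le1/\mu$, $M\succeq\mu I$ and $g,\varepsilon,\eta\ge\sqrt\mu$. By (8), both $\overline{\mathbf 1\mathcal DY_\pm}$ and $\overline{\mathbf 1\mathcal Dy}$ have norm at most $CL\delta\le C\mu^9$.

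Put $Z=\overline{\mathbf 1yy^T}$, $Z_\pm=\overline{\mathbf 1Y_\pm}$, $\hat y=\overline{\mathbf 1y}$ and $\hat Q=\overline{\mathbf 1Q}$. Then
$$Z_-\preceq Z\preceq Z_+\preceq(1+C\varepsilon)Z_- .$$
Averaging Lemma 3 gives
$$\pm\{\mathcal M(Z_\pm)-\hat Q\}\preceq C\varepsilon(\hat Q+g\mu Z_\pm)+C\mu^9I, \tag{10}$$
$$\mathcal L_1Z_+\preceq6S+C\mu^9I. \tag{11}$$

*Step 2: traces.* Let
$$\hat D=\overline{\mathbf 1\,\mathsf E[(s+q^Ty)^2]}=(1-\delta)\mu+\operatorname{tr}(MZ)\ge\mu/2 .$$
Since $\|q_j\|^2=1-s_j^2$ and $\chi_j\ge\mu/2$,
$$\operatorname{tr}\hat Q=(1+O(\varepsilon^2))\hat D,\qquad \mu^2/4\le\hat D\min_j\chi_j\le\operatorname{tr}(N\hat Q)\le\chi\hat D .$$
Take the trace of (10) against $N$ and then against $I$. Using $gN\preceq I$ and $g\mu I\preceq M-\mu I$, we find
$$2\mu\operatorname{tr}Z=(1+O(\varepsilon))\operatorname{tr}(N\hat Q),\qquad 2\operatorname{tr}\big((M-\mu I)Z\big)=(1+O(\varepsilon))\hat D .$$
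The first relation gives $\mu\operatorname{tr}Z=O(\varepsilon^2)\hat D$. The second then reads
$$2\operatorname{tr}(MZ)=(1+O(\varepsilon))\big(\mu+\operatorname{tr}(MZ)\big).$$
Hence $\operatorname{tr}(MZ)=(1+O(\varepsilon))\mu$ and $\hat D=(2+O(\varepsilon))\mu$. Substituting in the first relation proves (iii).

*Step 3: the mean.* On $\mathcal G_L$, with $\xi=1$, we have $y(e')-y=-d(q-sy)/(1-sd)$. By (4),
$$\mathcal Dy=-(M-\mu I)y-\mathsf E\Big[\frac{sd^2}{1-sd}\,(q-sy)\Big].$$
Fix a column index $i$. Multiply this identity by $q_i^TN/\mu$ and average over the regular indices. Since $y^TNy\le L$,
$$|q_i^TN(q-sy)|\le\chi+\eta\sqrt{\chi L}\le C\varepsilon^2 .$$
Therefore
$$|q_i^T\hat y|\le C\varepsilon^2\eta\hat D/\mu+C\mu^8/g\le C\varepsilon^2\eta. \tag{12}$$

*Step 4: the profile.* We have $S\preceq\eta^2M$, so (11) and Lemma 1 give $Z_+\preceq C\eta^2\Omega$. Thus $\Phi(Z_\pm)$ and $g\mu Z_\pm$ are both $\preceq C\eta^2M$. Now
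$$\hat Q=(1-\delta)S+\Phi(Z)+2\,\mathsf E[s\,(q^T\hat y)\,qq^T].$$
By (12), the difference $\hat Q-S-\Phi(Z_\pm)$ lies between $-C\varepsilon\eta^2M$ and $C\varepsilon\eta^2M$. So (10) becomes
$$\pm(\mathcal LZ_\pm-S)\preceq C\varepsilon\eta^2M .$$
Applying $\mathcal L^{-1}$ gives $\pm(Z_\pm-Z_\star)\preceq C\varepsilon\eta^2\Omega$. Since $Z_-\preceq Z\preceq Z_+$, this proves (ii). ∎

**Remark 2.** Part (ii) and (3) give, for every $\ell<r$,
$$\big(\min_js_j^2-C\varepsilon\eta^2\big)\frac{\sigma_\ell^2}{\sigma_\ell^2-\sigma_r^2}\le Z_{\ell\ell}\le(1+C\varepsilon)\,\eta^2\frac{\sigma_\ell^2}{\sigma_\ell^2-\sigma_r^2}.$$
If all $|s_j|$ are equal, then $s_j^2=\mu$, and we obtain (2) with relative error $O(\varepsilon)$. In that case all components with $\sigma_\ell\gg\sigma_r$ have essentially the same long-run size, however different their rates in (1) are.

**Remark 3.** The number $\operatorname{tr}Z$ is the time average of $\tan^2\theta_k$ with irregular indices omitted. Suppose that $A$ has full column rank and unit columns. Then $\langle a_j,u_\ell\rangle=\sigma_\ell v_\ell(j)$, and so
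$$\sigma_r^2(1-\|v_r\|_\infty^2)\le\chi_j\le\sigma_r^2/g .$$
When $\sigma_r$ is well separated and $v_r$ has small entries, the root mean square of $\tan\theta_k$ is therefore close to $\sigma_r$ itself.

**Remark 4.** Condition (9) allows $\mu$ and $\tau$ to be exponentially small in $\varepsilon^{-2}$. For example, it holds with probability tending to one for an $n\times n$ standard Gaussian matrix. There, $n\sigma_n^2$ and $n\sigma_{n-1}^2$ converge jointly in law to almost surely distinct positive limits [14]. The columns have norm about $\sqrt n$, and $v_n$ is uniform on the sphere. Hence $\varepsilon$ is of order $1/n$, while $\log(1/(\mu\tau))=O(\log n)$.

The next theorem concerns a fixed iteration and needs no assumption on $\tau$.

**Theorem 3.** *Let $e_0\neq0$ and $\varepsilon\le c_0\cos\theta_0$, and let $\lambda$ be as in Lemma 1. For every $k$ there is an event $E_k$ with*
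$$\mathbb P(E_k)\ge1-(k+1)\exp(-2^{-19}\varepsilon^{-2}\cos^2\theta_0)$$
*such that*
$$\mathbb E[\mathbf 1_{E_k}y_ky_k^T]\preceq(2\lambda^k\tan^2\theta_0+12\eta^2)\,\Omega,\qquad \mathbb E[\mathbf 1_{E_k}\tan^2\theta_k]\le\frac2g\lambda^k\tan^2\theta_0+14\chi .$$

**Proof.** Take $\rho_1=g\cos^2\theta_0/32$ and $L=4/\rho_1$. Then $\kappa=\sqrt{128}\,\varepsilon/\cos\theta_0$ is small, and $\rho(e_0)\ge\rho_1$. Let $k_*$ be the first exit time from $\mathcal G_L$, and let $E_k=\{k_*>k\}$.

By Lemma 2(a), $e_{k_*}\neq0$, so $\psi(e_{k_*})\ge\exp(-t\rho_1/4)$. By Lemma 2(b),
$$\mathbb E\psi(e_{\min(k,k_*)})\le(k+1)\exp(-t\rho_1/2).$$
Markov's inequality now gives the bound on $\mathbb P(E_k)$.

Put $W_k=\mathbb E[\mathbf 1_{E_k}Y_+(e_k)]$. Since $Y_+\succeq0$, inequality (7) gives $W_{k+1}\preceq(\mathrm{Id}-\mathcal L_1)W_k+6S$. By Lemma 1,
$$W_k\preceq(\mathrm{Id}-\mathcal L_1)^kW_0+6\mathcal L_1^{-1}S. \tag{13}$$
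We have $\operatorname{tr}W_0\le2\tan^2\theta_0$, and hence $W_0\preceq2\tan^2\theta_0\,\Omega$. Also $\mathcal L_1^{-1}S\preceq2\eta^2\Omega$. This proves the matrix bound.

For the second bound, take the trace of (13) and use self-adjointness. The first term is controlled by
$$(\mathrm{Id}-\mathcal L_1)^kI\preceq\lambda^k\Omega\preceq(\lambda^k/g)I .$$
For the second term, $\mathcal L_1N\succeq1.9\mu I-\frac43\chi M$ and $\mathcal L_1\Omega\succeq M/2$. Thus $\mathcal L_1(N+3\chi\Omega)\succeq1.9\mu I$, and
$$6\operatorname{tr}(\mathcal L_1^{-1}S)=6\,\mathsf E[s^2q^T(\mathcal L_1^{-1}I)q]\le\frac{6\,(\chi+3\chi(1+\chi))}{1.9}\le14\chi.\qquad∎$$

**Remark 5.** The geometric approach to $u_r$ suggested by (1) does take place, down to a floor of the size identified in Theorem 2. Example 2 shows that the horizon in Theorem 3 is optimal up to a logarithm in the exponent.

We now drop the assumption that $\varepsilon$ is small.

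**Theorem 4.** *Let $\tau>0$. For every $b$ and $x_0$, almost surely the run either terminates or satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\sin^2\theta_k\le\chi+10\Big(\frac{\eta^4}{g\tau^2}\Big)^{1/5}.$$

**Proof.** Let $\alpha=5(\eta^4/(g\tau^2))^{1/5}$. We may assume that $\chi+\alpha<1$. Put
$$K=\frac1{\chi+\alpha},\qquad \omega^2=\frac{4\eta^2}{\alpha},\qquad V(e)=\frac{\phi_K(e)}{\xi^2+\omega^2\phi_K(e)},\qquad V(0)=0 .$$
Then $V$ is bounded, $1<K\le1/\alpha$, and $1-K\chi\ge\alpha$.

Normalize $\phi_K(e)=1$ and let $z=1-\phi_K(e')$. By (5), we have $z\ge2dw+\alpha d^2$, $|z|\le3|d|$ and $1-z\le2$. For every real $x$,
$$V(e')\le x^2(1-z)+(1-x\xi')^2/\omega^2,$$
because the minimum of the right side is $V(e')$ when $e'\neq0$. Write $V=V(e)$ and choose $x=V\cdot(\xi+\gamma)$. Expanding gives
$$V(e')\le V-V^2(\xi^2z-2\xi sd-J),$$
$$J=2\gamma(sd-\xi z)+\gamma^2(1-z)+(\xi sd-\gamma\xi')^2/\omega^2 .$$

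If $|\xi|\ge|s|/6$, take $\gamma=0$. Then $J\le\alpha\xi^2d^2/4$.

If $|\xi|<|s|/6$, take $\gamma=-sd/8$. Then $|\xi z|\le|sd|/2$ and $|\xi+\xi'/8|\le\eta/3$, so
$$J\le\big(-\tfrac18+\tfrac1{32}+\tfrac1{36}\big)s^2d^2\le-\tfrac1{16}s^2d^2 .$$

In both cases $\alpha\xi^2d^2-J\ge\alpha s^2d^2/48$, and therefore
$$V(e')\le V-V^2\big(2\xi^2dw-2\xi sd+\tfrac\alpha{48}s^2d^2\big).$$
Since $\|e\|^2\ge g/K\ge g\alpha$, the choice of $\alpha$ gives
$$\tfrac\alpha{48}\,\mathsf E[s^2d^2]\ge\tfrac1{48}\alpha^2g\mu\tau^2\ge2\mu\omega^4/\alpha .$$
Put $p=V\xi^2\in[0,1]$, so that $V\omega^2=1-p$. For $\xi\neq0$, (4) and (5) now yield
$$\mathcal DV\le-2\mu\big[p^2(K-1)\tan^2\theta+(1-p)^2/\alpha-1\big].$$
Minimizing the bracket over $p$ gives
$$\mathcal DV\le-2\mu\,[G(\sin^2\theta)-1],\qquad G(x)=\frac{(K-1)x}{1-x+\alpha(K-1)x}.$$
This also holds for $\xi=0$, where $p=0$ and $G(1)=1/\alpha$.

The function $G$ is convex on $[0,1]$, since $\alpha(K-1)\le1$. By (8) and Jensen's inequality, $x=\overline{\sin^2\theta}$ satisfies $G(x)\le1$. Hence $Kx\le1+\alpha K$, that is, $x\le\chi+2\alpha$. ∎

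**Remark 6.** We always have $\chi\le\sigma_r^2/(\sigma_{r-1}^2-\sigma_r^2)$. Call a family of matrices *incoherent* if $\eta^2/\tau\to0$. This holds, for example, if the $|s_j|$ are comparable and tend to zero. For such a family, any fixed ratio $\sigma_{r-1}/\sigma_r>\sqrt2$ forces the time average of $\cos^2\theta_k$ to be at least
$$\frac{\sigma_{r-1}^2-2\sigma_r^2}{\sigma_{r-1}^2-\sigma_r^2}-o(1).$$
Example 1 shows that both this value and the constant $\sqrt2$ are optimal. A related transition, for the convergence rate of stochastic gradient descent on large random problems, appears in [13].

## 4. Convergence directions of the RK method

Let $Ax=b$ be consistent and let $x_0\in\mathcal R(A^T)$. The RK method draws a row $A^{(i)}$ with probability $\|A^{(i)}\|^2/\|A\|_F^2$ and projects the iterate onto the solution set of the $i$th equation. Zero rows may be deleted.

**Theorem 5.** *Theorems 2–4 hold for RK, with $e_k=x_k-x_\star$, with $v_\ell$ in place of $u_\ell$, and with all parameters computed from $A^T$.*

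**Proof.** The error lies in $\mathcal R(A^T)$. It satisfies $e_k=e_{k-1}-\langle a,e_{k-1}\rangle a$, where $a=(A^{(i)})^T/\|A^{(i)}\|$. This is the step of Section 2 for the matrix $A^T$, and the proofs used nothing else. ∎

**Remark 7.** For full column rank, RGS and RK have the same expected error $\mathbb E[x_k-x_\star]$ [15, 18]. Their runs nevertheless differ. Suppose that (9) holds for both $A$ and $A^T$, and consider
$$\|A(x_k-x_\star)\|^2/\langle x_k-x_\star,v_r\rangle^2 .$$
By Theorem 2(iii), its time average over the regular indices is $(1+O(\varepsilon^2))\sigma_r^2$ for RGS, but $(2+O(\varepsilon))\sigma_r^2$ for RK.

## 5. Examples

**Example 1 (the threshold $\sqrt2$).** Fix $\Gamma>1$, and let $\sigma_\ell^2=\Gamma\sigma_r^2$ for all $\ell<r$. Let $A\in\mathbb R^{r\times2^r}$ have the columns $2^{-r/2}(\pm\sigma_1,\dots,\pm\sigma_r)^T$, with all choices of signs. Then $AA^T=\operatorname{diag}(\sigma_\ell^2)$, and
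$$\eta^2=\tau^2=\mu=\frac1{1+(r-1)\Gamma},\qquad \chi=\frac{1-\mu}{\Gamma-1}.$$
The inner products $\langle a_i,a_j\rangle$ lie in $\mu(\Gamma\mathbb Z\pm1)$ and so are nonzero. Thus no run terminates if $e_0$ is not a multiple of a column.

For such $e_0$, we claim that almost surely every limit point of the time average of $\sin^2\theta_k$ equals
$$\min\Big\{1,\frac1{\Gamma-1}\Big\}+o(1)\qquad(r\to\infty).$$
The upper bound follows from Theorem 4.

For the lower bound, normalize $\|e\|=1$ and let $H=\cos^2\theta$. In this example the constants may depend on $\Gamma$. We have $D=\mu(\Gamma-(\Gamma-1)H)$. Since $d$ is a sum with independent signs, $\mathsf E[d^4]\le3D^2=O(\mu^2)$. From $H(e')(1-d^2)=(\xi-sd)^2$ we get
$$H(e')=(\xi-sd)^2(1+d^2)+d^4H(e').$$
Taking the average and using $|s|=\sqrt\mu$ gives
$$\mathcal DH=H(D-2\mu)+O(\mu^2)=\mu H\big(\Gamma-2-(\Gamma-1)H\big)+O(\mu^2).$$
By (8) and Jensen's inequality, $(\Gamma-1)\overline H^{\,2}\le(\Gamma-2)\overline H+O(\mu)$. Hence
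$$\overline H\le\frac{\max\{\Gamma-2,0\}}{\Gamma-1}+O(\sqrt\mu),$$
which proves the claim.

So Theorem 4 is asymptotically an equality for every $\Gamma\ge2$. For $1<\Gamma\le2$, the error is nearly orthogonal to $u_r$ most of the time, although the spectral gap is fixed and (1) holds.

**Example 2 (alignment can end).** For a large integer $h$, choose $\mathsf s,\mathsf c\in(0,1)$ with $\mathsf s^2+\mathsf c^2=1$ and $\mathsf s=\mathsf c^{h+1}$. Then $\mathsf s\to0$ as $h\to\infty$, and $h\le\mathsf s^{-2}\log\mathsf s^{-2}$. Let $B_1\in\mathbb R^{3\times6}$ have the columns
$$(0,1,0)^T,\quad(0,0,1)^T,\quad(\pm\mathsf s,\mathsf c,0)^T,\quad(\pm\mathsf s,0,\mathsf c)^T .$$
Take $A=\operatorname{diag}(B_1,B_2)\in\mathbb R^{5\times8}$, with $B_2$ as in Remark 1. Then $u_r$ is the first coordinate vector, and
$$\sigma_r=2\mathsf s,\qquad \sigma_{r-1}^2=\tfrac12,\qquad \varepsilon=\frac{2\mathsf s}{1-8\mathsf s^2},\qquad \tau=0 .$$

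The following $2h+4$ selections annihilate every vector in the first block.

1. The columns $(0,1,0)^T$ and $(0,0,1)^T$ leave a multiple of $(1,0,0)^T$.
2. The column $(\mathsf s,0,\mathsf c)^T$ maps $(1,0,0)^T$ to $(\mathsf c^2,0,-\mathsf{sc})^T$.
3. The pair $(\mathsf s,\mathsf c,0)^T$, $(0,1,0)^T$ multiplies the first entry by $\mathsf c^2$. After $h$ such pairs the vector is $(\mathsf s^2,0,-\mathsf{sc})^T$.
4. This vector is parallel to the column $(-\mathsf s,0,\mathsf c)^T$, which maps it to zero.

This sequence occurs almost surely, after a mean time of at most
$$(2h+4)\,8^{2h+4}\le\exp\big(C\varepsilon^{-2}\log(1/\varepsilon)\big).$$
Choose $e_0$ arbitrarily close to $u_r$, with a second block that is not a multiple of a column of $B_2$. The run never terminates, and $\theta_k=\pi/2$ from the first occurrence of the sequence onward.

Thus some condition on $\tau$ is necessary in Theorems 2 and 4, however small $\varepsilon$ is. The horizon $\exp(c\,\varepsilon^{-2})$ of Theorem 3 can be improved by at most a factor of order $\log(1/\varepsilon)$ in the exponent.
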